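\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[a4paper]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\dir}{\mathsf{d}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\FAIL}{\textsf{FAIL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof for Learning Mixtures of Gaussians\\ with Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tai and Aragam proved that the weights and means of a univariate mixture
$$
\sum_{i=1}^k w_i\mathcal{N}(\mu_i,\sigma^2)
$$
can be learned to accuracy $\eps$ from $\eps^{-O(k)}$ samples, even if every value outside a fixed interval is hidden.
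We give a short, self-contained proof of their theorem.
Cut the interval into $2k$ equal bins, and weight each sample by the reciprocal of a Gaussian density.
The expected histogram is then exactly a sum of $k$ geometric progressions, which Prony's method separates.
The proof gives the explicit sample bound $(Ck/\eps)^{4k}$, and the exponent $4k$ is optimal for every $k\geq2$.
\end{abstract}

\section{Introduction}

An instrument with a limited range reports a measurement only if it falls within that range.
The resulting data are called censored if the number of missed measurements is recorded, and truncated if it is not.
Fitting a Gaussian to such data is an old problem in statistics \cite{galton,cohen}, and \citet{dgtz} gave an efficient algorithm for it with a finite-sample guarantee.

For mixtures of Gaussians, such a guarantee is due to \citet{ta}.
They estimate the moments $\sum_i w_i\mu_i^j$ and pass them to the denoised method of moments of \citet{wy}.
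Without censoring, Hermite polynomials give unbiased estimators of these moments.
With censoring, Tai and Aragam use combinations of Hermite polynomials whose degree grows as the target error shrinks.
These estimators are biased.
Their bias and variance are controlled by ratios of determinants, which are bounded through the Cauchy--Binet formula and Schur polynomials.

All of this work comes from the choice of moments, which suggests a question: \emph{are there other moments that censored data reveal directly?}
We show that there are.
Dividing the density of the mixture by a centered Gaussian leaves a sum of exponentials, and translating an exponential only multiplies it by a constant.
So the integrals of this quotient over consecutive bins of width $h$ are the moments of a measure on the $k$ points $e^{h\mu_i/\sigma^2}$.
All the bins fit inside the observed range, and each integral has a bounded, unbiased estimator.

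It remains to recover $k$ atoms from $2k$ noisy moments.
We do this by Prony's method, and prove its stability by testing the derivative of the moment map against two polynomials.
The proof needs no series expansion, determinant estimate or semidefinite program, and it uses no result of \cite{ta} or \cite{wy}.

\section{Problem Definition}

Let $Y$ be drawn from $\sum_{i=1}^k w_i\mathcal{N}(\mu_i,\sigma^2)$, where the weights $w_i$ are positive and sum to $1$.
For a set $S\subset\mathbb{R}$, a censored sample is
\begin{equation}\label{eq:model}
X=\begin{cases}Y&\text{if $Y\in S$,}\\ \FAIL&\text{otherwise.}\end{cases}
\end{equation}
We work under the assumptions of \cite{ta}:
\begin{itemize}
\item[] (A1) $S=[-R,R]$ for a known constant $R>0$;
\item[] (A2) $\abs{\mu_i}<M$ for all $i$, where $M$ is a constant;
\item[] (A3) $\sigma$ is known.
\end{itemize}
Write $w_{\min}=\min_i w_i$ and $\Delta_{\min}=\min_{i\neq l}\abs{\mu_i-\mu_l}$, with $\Delta_{\min}=\infty$ if $k=1$.
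Running time counts operations on real numbers, including $\exp$ and $\log$.

\begin{theorem}\label{thm:main}
Fix $R,M,\sigma,c>0$.
There is a constant $C$ such that the following holds for all $k\geq1$ and $0<\eps\leq1$.
Assume (A1)--(A3) and $w_{\min}\Delta_{\min}\geq c\eps$.
Given $n\geq(Ck/\eps)^{4k}$ independent samples from \eqref{eq:model}, with probability at least $\frac{99}{100}$ Algorithm~\ref{alg:main} returns $\widehat w_i,\widehat\mu_i$ such that, for some permutation $\Pi$,
\[
\abs{\widehat w_{\Pi(i)}-w_i}<\eps,\qquad \abs{\widehat\mu_{\Pi(i)}-\mu_i}<\eps\qquad\text{for $i=1,\dots,k$.}
\]
The algorithm runs in time $O(nk+\poly(k,\frac1\eps))$.
\end{theorem}

This is Theorem~1 of \cite{ta} with an explicit sample bound.\footnote{The bound in \cite{ta} is $C_k\,\eps^{-O(k\log(M+R+1/R))}$ for sufficiently small $\eps$, where $C_k$ depends only on $k$. Ours is at most $k^{4k}\eps^{-8k}$ once $\eps\leq1/C$. Appendix~\ref{sec:variants} covers the other forms of the model that appear in \cite{ta}, including measurable sets $S$.}
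Tai and Aragam left open the best constant in the exponent.
Lemma~\ref{lem:lower}, which is not needed for the theorem, shows that $4k$ cannot be lowered when $k\geq2$.

\section{Related Work}

The method of moments for Gaussian mixtures goes back to \citet{pearson}.
For uncensored data with a known common variance, estimating the mixing distribution to Wasserstein distance $\eps$ takes on the order of $\eps^{-(4k-2)}$ samples \cite{hk,wy}.
Our exponent is larger because we ask for each individual weight to accuracy $\eps$, while the means may be only of order $\eps$ apart.

Under truncation, most algorithmic work concerns a single Gaussian, either with a known set \cite{dgtz} or with an unknown one \cite{lmz,lssw,vw}.
\citet{np} analyzed the EM algorithm for a truncated symmetric mixture of two Gaussians.
The closest work to ours is that of \citet{ta}, which contains the only earlier proof of their theorem that we know of.
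We keep their plan of first estimating moments and then inverting them.

Our tools come from exponential fitting, which began with \citet{prony}.
It is known there that a sum of shifted Gaussians becomes an exponential sum after multiplication by a fixed function, so that it can be recovered from equally spaced function values; see \citet{pps} and \citet{kp}.
\citet{sp} allow other linear functionals in place of function values.
Our contribution is to use this reduction with integrals over bins, which can be estimated without bias from censored samples.

The stability of Prony's equations is also well studied.
\citet{gautschi} bounded the inverses of confluent Vandermonde matrices, and \citet{by} used such matrices to analyze the Jacobian of the moment map.
\citet{agy} obtained error bounds for nearly colliding nodes from a quantitative inverse function theorem, and \citet{kdb} gave a sharp analysis of Prony's method for nodes on the unit circle.
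Lemmas~\ref{lem:stable} and~\ref{lem:jacobian} are simple versions of these known estimates, and we prove them in full.

\section{Preliminaries}

For a vector, $\norm{\cdot}$ is the maximum norm.
For a polynomial $p(t)=\sum_jp_jt^j$, let $\norm{p}_1=\sum_j\abs{p_j}$, so that $\norm{pq}_1\leq\norm{p}_1\norm{q}_1$.
Define the moment map $\Phi:\mathbb{R}^k\times\mathbb{R}^k\to\mathbb{R}^{2k}$ by
\[
\Phi(a,z)_j=\sum_{i=1}^k a_iz_i^j\qquad\text{for $j=0,\dots,2k-1$.}
\]
Prony's method inverts $\Phi$ by solving two linear systems and finding the roots of one polynomial.

\begin{lemma}[Prony's method]\label{lem:prony}
Let $y=\Phi(a,z)$, where the $a_i$ are nonzero and the $z_i$ are distinct.
Then $\prod_i(t-z_i)$ is the only monic polynomial $q$ of degree $k$ such that
\begin{equation}\label{eq:hankel}
\sum_{j=0}^k q_jy_{r+j}=0\qquad\text{for $r=0,\dots,k-1$.}
\end{equation}
Given $z$, the vector $a$ is the only solution of
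\begin{equation}\label{eq:vandermonde}
\sum_{i=1}^k a_iz_i^r=y_r\qquad\text{for $r=0,\dots,k-1$.}
\end{equation}
\end{lemma}

\begin{proof}
The Vandermonde matrix $V(z)=(z_i^r)_{r,i}$ is invertible, which gives the second claim.
The left side of \eqref{eq:hankel} equals $\sum_ia_iq(z_i)z_i^r$, so \eqref{eq:hankel} holds exactly when $a_iq(z_i)=0$ for every $i$.
\end{proof}

We also use the basic existence theorem for ordinary differential equations \cite[Chapter~II]{hartman}.

\begin{lemma}[Peano's theorem]\label{lem:peano}
Let $Q=\{\xi\in\mathbb{R}^d:\norm{\xi-\theta}\leq\gamma\}$, and let $v:Q\to\mathbb{R}^d$ be continuous with $\norm{v}\leq\gamma$ on $Q$.
Then there is a differentiable path $\xi:[0,1]\to Q$ with $\xi(0)=\theta$ and $\xi'(s)=v(\xi(s))$.
\end{lemma}

\section{Proof Overview}

After rescaling we may take $\sigma=1$.
Let $g_\mu$ be the density of $\mathcal{N}(\mu,1)$.
In this section the constants in $O$, $\Omega$ and $\Theta$ depend only on $R$, $M$ and $c$.

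Put $h=R/k$ and cut $S$ into the bins
\[
B_j=[-R+jh,\,-R+(j+1)h)\qquad\text{for $j=0,\dots,2k-1$.}
\]
Let $f_j(x)=1/(h\,g_0(x))$ for $x\in B_j$, and let $f_j(x)=0$ for every other $x$, including $\FAIL$.
Since $g_\mu(x)/g_0(x)=e^{\mu x-\mu^2/2}$ and $B_j=B_0+jh\subset S$,
\begin{equation}\label{eq:key}
\E f_j(X)=\sum_{i=1}^k\frac{w_i}{h}\int_{B_0+jh}e^{\mu_ix-\mu_i^2/2}\,\dir x=\sum_{i=1}^k w_iA(\mu_i)\,e^{jh\mu_i},
\end{equation}
where
\begin{equation}\label{eq:A}
A(\mu):=\frac1h\int_{B_0}e^{\mu x-\mu^2/2}\,\dir x=e^{-R\mu-\mu^2/2}\cdot\frac{e^{h\mu}-1}{h\mu},\qquad A(0)=1.
\end{equation}
In other words, the vector of the expectations $\E f_j(X)$ is $\Phi(a,z)$, with
\begin{equation}\label{eq:az}
a_i=w_iA(\mu_i),\qquad z_i=e^{h\mu_i}.
\end{equation}
This is the only place where censoring enters the proof.

Given the samples $X_1,\dots,X_n$, we compute the weighted histogram
\begin{equation}\label{eq:estimator}
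\widehat y_j=\frac1n\sum_{m=1}^n f_j(X_m)\qquad\text{for $j=0,\dots,2k-1$,}
\end{equation}
apply Prony's method to $\widehat y$, and undo \eqref{eq:az}.
Two questions remain.
\begin{itemize}
\item How close is $\widehat y$ to $\Phi(a,z)$?
\item How close must it be for Prony's method to return a point near $(a,z)$?
\end{itemize}
We answer them in turn.
One short calculation, Lemma~\ref{lem:jacobian}, is given in the appendix.

\subsection{Bounds for the Variance}

We have $0\leq f_j\leq\sqrt{2\pi}\,e^{R^2/2}/h=O(k)$, so each $\widehat y_j$ has variance $O(k^2/n)$.
By \eqref{eq:key} its mean is $\Phi(a,z)_j$.
Chebyshev's inequality and a union bound over the $2k$ bins give the first answer.

\begin{lemma}\label{lem:var}
For every $\delta>0$, the probability that $\norm{\widehat y-\Phi(a,z)}>\delta$ is $O\big(k^3/(n\delta^2)\big)$.
\end{lemma}

\subsection{Bounds for the Perturbation}

We show that slightly perturbed moments are the \emph{exact} moments of nearby parameters.
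Lemma~\ref{lem:prony} then applies to them as it stands, so the noise need not be followed through the steps of Prony's method.
The argument is the classical continuation proof of the inverse function theorem.

\begin{lemma}\label{lem:stable}
Let $0<\gamma\leq1$ and $K\geq2$.
Suppose that $\theta=(a,z)$ satisfies $a_i\geq2\gamma$ and $\abs{z_i}\leq K-2$ for all $i$, and $\abs{z_i-z_l}\geq3\gamma$ for all $i\neq l$.
If
\[
\norm{\widehat y-\Phi(\theta)}\leq\delta:=\frac1{2k}\Big(\frac\gamma K\Big)^{2k},
\]
then Prony's method applied to $\widehat y$ returns, up to the order of the indices, a point $\widehat\theta=(\widehat a,\widehat z)$ with $\norm{\widehat\theta-\theta}\leq\gamma$.
\end{lemma}

\begin{proof}
Let $Q=\{\xi:\norm{\xi-\theta}\leq\gamma\}$.
Every $\xi=(a',z')\in Q$ has $a_i'\geq\gamma$, $\abs{z_i'}\leq K-1$ and $\abs{z_i'-z_l'}\geq\gamma$ for $i\neq l$.
By Lemma~\ref{lem:jacobian}, the Jacobian $D\Phi(\xi)$ is invertible on $Q$, and the continuous vector field
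\[
v(\xi)=D\Phi(\xi)^{-1}\big(\widehat y-\Phi(\theta)\big)
\qquad\text{satisfies}\qquad
\norm{v(\xi)}\leq2k(K/\gamma)^{2k-1}\delta\leq\gamma.
\]
Along the path given by Lemma~\ref{lem:peano} we have $\frac{\dir}{\dir s}\Phi(\xi(s))=\widehat y-\Phi(\theta)$.
Hence $\widehat\theta:=\xi(1)\in Q$ satisfies $\Phi(\widehat\theta)=\widehat y$.
By Lemma~\ref{lem:prony}, this is the point that Prony's method returns.
\end{proof}

\subsection{Full Algorithm and Main Theorem}

Algorithm~\ref{alg:main} collects the steps.
If one of them is undefined, the algorithm stops with an arbitrary output.

\begin{algorithm}[ht]
\caption{Prony's method on a weighted histogram}\label{alg:main}
{\bf Input:} samples $X_1,\dots,X_n$, number of components $k$, interval $[-R,R]$
\begin{algorithmic}[1]
\STATE set $h=R/k$ and compute $\widehat y_0,\dots,\widehat y_{2k-1}$ by \eqref{eq:estimator}
\STATE solve \eqref{eq:hankel} with $y=\widehat y$ for a monic $q$ of degree $k$, and let $\widehat z_1,\dots,\widehat z_k$ be its roots
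\STATE solve \eqref{eq:vandermonde} with $y=\widehat y$ and $z=\widehat z$ for $\widehat a_1,\dots,\widehat a_k$
\end{algorithmic}
{\bf Output:} $\widehat\mu_i=\frac1h\log\widehat z_i$ and $\widehat w_i=\widehat a_i/A(\widehat\mu_i)$ for $i=1,\dots,k$
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $k\geq2$, then $w_{\min}\leq1$ and $\Delta_{\min}\leq2M$, so the hypothesis gives $w_{\min}=\Omega(\eps)$ and $\Delta_{\min}=\Omega(\eps)$.
Both bounds are trivial if $k=1$.
By \eqref{eq:A}, $A(\mu)$ is an average of $e^{\mu x-\mu^2/2}$ over points $x\in[-R,R]$.
Therefore
\begin{equation}\label{eq:Abounds}
A(\mu)=\Theta(1)\quad\text{and}\quad\abs{A'(\mu)}=O(1)\qquad\text{for $\abs{\mu}\leq M+1$.}
\end{equation}
Since $h\leq R$, the parameters \eqref{eq:az} satisfy
\[
a_i=\Omega(\eps),\qquad e^{-RM}\leq z_i\leq e^{RM},\qquad \abs{z_i-z_l}\geq he^{-RM}\Delta_{\min}=\Omega(h\eps)\quad\text{for $i\neq l$.}
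\]
Thus Lemma~\ref{lem:stable} applies with $K=e^{RM}+2$ and $\gamma=\kappa h\eps$, for any small enough constant $\kappa>0$.
Let $\delta$ be as in that lemma.

Suppose that $\norm{\widehat y-\Phi(a,z)}\leq\delta$.
After reordering, $\abs{\widehat a_i-a_i}\leq\gamma$ and $\abs{\widehat z_i-z_i}\leq\gamma$.
For small $\kappa$ we have $\widehat z_i\geq e^{-RM}/2$, so
\[
\abs{\widehat\mu_i-\mu_i}=\frac{\abs{\log\widehat z_i-\log z_i}}{h}\leq2e^{RM}\kappa\eps\leq1.
\]
Then \eqref{eq:Abounds} gives
\[
\abs{\widehat w_i-w_i}\leq\frac{\abs{\widehat a_i-a_i}+w_i\abs{A(\mu_i)-A(\widehat\mu_i)}}{A(\widehat\mu_i)}=O(\kappa\eps).
\]
Fix $\kappa$ so that both errors are less than $\eps$.
By Lemma~\ref{lem:var}, our supposition holds with probability at least $\frac{99}{100}$ once $n$ exceeds
\[
O(k^3/\delta^2)=O(k^5)\Big(\frac{Kk}{\kappa R\eps}\Big)^{4k},
\]
which is less than $(Ck/\eps)^{4k}$ for a suitable $C$.

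The histogram takes $O(nk)$ operations and the two linear systems take $O(k^3)$.
The roots of $q$ can be found to sufficient precision in time $\poly(k,\frac1\eps)$.\footnote{On the event above, the roots lie in $[0,K]$ and are at least $\gamma$ apart. The signs of $q$ on a grid of mesh $\gamma/2$, which has $O(k/\eps)$ points, isolate them. Bisection then gives $\widetilde z$ with $\norm{\widetilde z-\widehat z}\leq\eta\leq\gamma/4$ in $O(\log\frac1\eta)$ steps per root. Using $\widetilde z$ in \eqref{eq:vandermonde} changes $\widehat a$ by $V(\widetilde z)^{-1}(V(\widehat z)-V(\widetilde z))\widehat a$. The rows of $V(\widetilde z)^{-1}$ are the coefficient vectors of the Lagrange polynomials, so this change has norm at most $(K/\gamma)^{O(k)}\eta$. Thus $O(k\log\frac K\gamma)$ steps per root keep all errors in $(a,z)$ below $2\gamma$, and halving $\kappa$ absorbs the factor $2$.}
\end{proof}

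\section{Conclusion and Discussion}

The theorem of Tai and Aragam follows from the identity \eqref{eq:key}, Chebyshev's inequality and the stability of Prony's method.
The simplification comes from working with the points $e^{h\mu_i}$, whose moments are visible in any interval.
Together with Lemma~\ref{lem:lower}, the proof shows that for fixed $k\geq2$, censoring changes the worst-case sample complexity of this problem by only a constant factor.

The identity \eqref{eq:key} relies on a known common variance, which lets one weight function cancel the quadratic term of every component.
We do not address unknown or unequal variances.
We also have not tried to optimize the dependence of $C$ on $R$ and $M$.

\appendix

\section{Proof}

The following bound on the Jacobian completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:jacobian}
Let $0<\gamma\leq1\leq K$.
Suppose that $a_i\geq\gamma$ and $\abs{z_i}\leq K-1$ for all $i$, and $\abs{z_i-z_l}\geq\gamma$ for all $i\neq l$.
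Then $D\Phi(a,z)$ is invertible, and
\[
\norm{D\Phi(a,z)^{-1}u}\leq2k(K/\gamma)^{2k-1}\norm{u}\qquad\text{for all $u\in\mathbb{R}^{2k}$.}
\]
\end{lemma}

\begin{proof}
Take any $(\dot a,\dot z)\in\mathbb{R}^{2k}$ and put $u=D\Phi(a,z)(\dot a,\dot z)$.
For a polynomial $p$ of degree less than $2k$, differentiating $\sum_la_lp(z_l)=\sum_jp_j\Phi(a,z)_j$ gives
\begin{equation}\label{eq:test}
\sum_{l=1}^k\big(\dot a_l\,p(z_l)+a_l\dot z_l\,p'(z_l)\big)=\sum_{j=0}^{2k-1}p_ju_j.
\end{equation}
The right side is at most $\norm{p}_1\norm{u}$ in absolute value.
The Lagrange polynomial $L_i(t)=\prod_{l\neq i}\frac{t-z_l}{z_i-z_l}$ satisfies
\[
L_i(z_i)=1,\qquad\norm{L_i}_1\leq(K/\gamma)^{k-1},\qquad\abs{L_i'(z_i)}=\Big|\sum_{l\neq i}\frac1{z_i-z_l}\Big|\leq\frac{k-1}\gamma,
\]
and $L_i^2$ has a double zero at each $z_l$ with $l\neq i$.
Taking $p=(t-z_i)L_i^2$ and then $p=L_i^2$ in \eqref{eq:test}, we obtain
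\[
\abs{a_i\dot z_i}\leq\gamma(K/\gamma)^{2k-1}\norm{u},\qquad
\abs{\dot a_i+2a_i\dot z_iL_i'(z_i)}\leq(K/\gamma)^{2k-2}\norm{u}.
\]
The first inequality gives $\abs{\dot z_i}\leq(K/\gamma)^{2k-1}\norm{u}$.
The two together give $\abs{\dot a_i}\leq(2k-1)(K/\gamma)^{2k-1}\norm{u}$.
Hence the square matrix $D\Phi(a,z)$ is injective, and its inverse obeys the stated bound.
\end{proof}

\section{Extensions}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.
We continue to take $\sigma=1$.

\subsection{Variants of the Model}\label{sec:variants}

\paragraph{Measurable sets.}
Tai and Aragam remark that $S$ may be a known measurable subset of $[-R,R]$.
Our proof covers every such set of Lebesgue measure $\abs{S}>0$.
Translation is continuous in $L^1$, so for a small enough $h\in(0,R]$ the set $B_0=\bigcap_{j=0}^{2k-1}(S-jh)$ has measure at least $\abs{S}/2$.
Put $B_j=B_0+jh\subset S$, and replace the normalizing factor $1/h$ by $1/\abs{B_0}$ in $f_j$ and in the integral defining $A$.
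The bins may now overlap, but we never used their disjointness.
Equations \eqref{eq:key} and \eqref{eq:Abounds} still hold with this normalization.
The same proof, with $\gamma=\kappa h\eps$, shows that $O(\eps^{-4k})$ samples suffice, where the constant now also depends on $k$ and $S$.
The algorithm must be able to test membership in $S$ and to evaluate $A$.

\paragraph{Other normalizations.}
The proof uses only that $\Delta_{\min}=\Omega(\eps)$ and that the weights lie between $\Omega(\eps)$ and $O(1)$.
So if the samples have density $\sum_iv_ig_{\mu_i}$ on $S$ with $v_i=\Theta(w_i)$, the algorithm estimates the $v_i$ and the $\mu_i$.
Let $I(\mu)=\int_Sg_\mu$, which is Lipschitz and is $\Theta(1)$ for $\abs{\mu}\leq M+1$, and let $\alpha=\sum_iw_iI(\mu_i)$.

For truncated data, $v_i=w_i/\alpha$, and hence $w_i=v_i/\sum_lv_l$.
Display~(1) of \cite{ta}, read literally, conditions each component on $S$ before mixing, unlike the procedure \eqref{eq:model} described and analyzed there.
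Under that reading $v_i=\alpha w_i/I(\mu_i)$, and hence $w_i=v_iI(\mu_i)/\sum_lv_lI(\mu_l)$.
In both cases the denominator is $\Theta(1)$.
Running the algorithm with accuracy a small constant times $\eps/k$ and substituting its output therefore gives each $w_i$ to accuracy $\eps$.

\subsection{Optimality of the Exponent}

We use the standard two-point argument with matching moments, as in \cite{wy}.
The two mixtures lie on a curve along which only the last coordinate of $\Phi$ changes.
Such curves are studied in \cite{agy}.

\begin{lemma}\label{lem:lower}
Fix $k\geq2$ and $R,M,c>0$.
As $\eps\to0$, every estimator with the accuracy and success probability of Theorem~\ref{thm:main} needs $\Omega(\eps^{-4k})$ samples, even if they are uncensored.
The implied constant may depend on $k$.
\end{lemma}

\begin{proof}
Let $w_i(0)=1/k$ and $x_i(0)=i-1$.
By Lemma~\ref{lem:jacobian} and the inverse function theorem, there is a smooth curve $(w(s),x(s))$, for $0\leq s\leq s_0$, with
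\[
\Phi(w(s),x(s))=\Phi(w(0),x(0))+(0,\dots,0,s).
\]
In particular $\sum_iw_i(s)=1$.
Shrink $s_0$ so that $w_i(s)\geq\frac1{2k}$ and $\abs{x_i(s)-x_i(0)}\leq\frac14$.

Apply \eqref{eq:test} to this curve at $s=0$, where its right side is $p_{2k-1}$.
The choice $p=tL_1^2$ gives $w_1\dot x_1\neq0$.
The choice $p=L_1^2$ then gives $\dot w_1=-2w_1\dot x_1L_1'(0)\neq0$, because $L_1'(0)=-\sum_{l=1}^{k-1}1/l$.
So there is a constant $b>0$ such that $\abs{w_1(b\eps)-w_1(0)}>2\eps$ for all small $\eps$.

Put $\lambda=\max\{4,4kc\}$ and $P_s=\sum_iw_i(s)\,g_{\lambda\eps x_i(s)}$.
For small $\eps$, both $P_0$ and $P_{b\eps}$ satisfy the hypotheses of Theorem~\ref{thm:main}.
The first component of $P_0$ differs by more than $2\eps$ from every component of $P_{b\eps}$: from the first in weight, and from the others in mean.
No output is therefore correct for both mixtures.
It follows that the laws of $n$ samples from them must be at total variation distance $\tau\geq0.98$.

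Let $d_j$ be the difference between the $j$-th moments of the two mixing distributions.
Then $d_j=0$ for $j\leq2k-2$.
For larger $j$, the mean value theorem in $s$ gives $\abs{d_j}\leq\eps(D\eps)^j$, with $D$ independent of $j$ and $\eps$.
Using $P_0\geq g_0/k$ and $\int g_\mu g_\nu/g_0=e^{\mu\nu}=\sum_j\mu^j\nu^j/j!$, we find
\[
\chi^2:=\int\frac{(P_{b\eps}-P_0)^2}{P_0}\leq k\int\frac{(P_{b\eps}-P_0)^2}{g_0}=k\sum_{j\geq2k-1}\frac{d_j^2}{j!}=O(\eps^{4k}).
\]
The Cauchy--Schwarz inequality and independence give $4\tau^2\leq(1+\chi^2)^n-1$.
Hence $n=\Omega(1/\chi^2)=\Omega(\eps^{-4k})$.
\end{proof}

\end{document}
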